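\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The least sample size for unbiased estimation of the extended Gini index in gamma populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended Gini index compares the $j$th and $k$th smallest of $m$ incomes, and its known unbiased estimator for gamma populations requires at least $m$ observations. In this paper, we ask how many are really needed. We show that two observations always yield an unbiased estimator with finite variance. If the estimator must also be non-negative, the least sample size lies between $m-k+1$ and $\min\{m-j+1,\,m-k+12\}$. Up to an additive constant, it is therefore the number of top incomes that the index discards, whatever the values of $m$ and $j$. The lower bound is attained by one infinite family of indices and exceeded by another. The proofs rest on complete monotonicity in the shape parameter and on a univalent continuation of the gamma quantile function to complex shapes. A closed-form example illustrates the results.
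\end{abstract}

\noindent{\small{\bfseries Keywords.} Gamma distribution, extended Gini index, non-negative unbiased estimator, complete monotonicity, quantile function.}\\
{\small{\bfseries Mathematics Subject Classification (2010).} 62F10 $\cdot$ 62G30 $\cdot$ 33B20.}

\section{Introduction}

Many measures of income inequality are contrasts of expected order statistics. The $m$th Gini index of \cite{Gavilan2024} uses the range of $m$ incomes. To limit the influence of extreme incomes, \cite{VS2025b} replaced the range by the gap between ranks $j$ and $k$. Their extended Gini index $IG_m(j,k)$ thus leaves the $j-1$ lowest and the $m-k$ highest incomes out of the gap. They averaged the gap over all subsamples of size $m$, divided by $m$ times the sample mean, and proved that the result is unbiased for gamma populations.

That theorem extended results of \cite{Deltas2003}, \cite{Baydil2025} and \cite{VS2025a}. It has since been carried over to linear order-statistic indices \citep{VS2026} and to general homogeneous kernels \citep{VSQ2026}, and \cite{VQ2026} computed the bias under gamma mixtures. All these estimators are built from subsamples of size $m$, so they are defined only for sample sizes $n\geqslant m$. To our knowledge, it has not been asked whether this restriction comes from the index or from the construction.

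In this paper, we show that it comes largely from the construction. Every extended Gini index has a minimum variance unbiased estimator for every $n\geqslant2$. This estimator may take negative values, which make no sense for an inequality index. We therefore study the least sample size $N_m(j,k)$ that admits a \emph{non-negative} unbiased estimator, and we prove that
\[
m-k+1\leqslant N_m(j,k)\leqslant\min\{m-j+1,\ m-k+12\}.
\]
The two tails thus play different roles. Up to a bounded error, each discarded top income costs one observation, while discarded bottom incomes cost nothing. For example, twelve observations suffice for the $m$th Gini index, however large $m$ is. For $m\geqslant3$, the gap between the two richest of $m$ individuals needs exactly two observations, and the gap between the two poorest needs exactly $m-1$.

Finding unbiased estimators by inverting an integral transform is classical \citep{Tate1959}. So is the use of the ratio of the geometric to the arithmetic mean for the gamma shape \citep{Glaser1976}, and \cite{Moothathu1989} treated unbiased estimation of the lognormal Gini index. The difficulty here is to control the sign of the inverse transform uniformly in $m$ and $j$, because the known formula for the index is an alternating sum with exponentially large coefficients.

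The paper has four further sections. Section \ref{sec:2} studies the index as a function of the shape parameter. Section \ref{sec:3} constructs the estimators, proves the bounds and examines their sharpness. Section \ref{sec:4} works out the case $m=3$, $n=2$, and Section \ref{sec:5} concludes.

\section{Extended Gini index as a function of the shape}\label{sec:2}

Let $X_{1:m}\leqslant\cdots\leqslant X_{m:m}$ be the order statistics of $m$ independent $\text{Gamma}(\alpha,\lambda)$ variables with mean $\mu=\alpha/\lambda$. The {\bf extended Gini index} is
\[
IG_m(j,k)=\frac{\E[X_{k:m}-X_{j:m}]}{m\mu},\qquad 1\leqslant j<k\leqslant m.
\]
It depends only on $\alpha$, so we compute it with $\lambda=1$. Write $F_\alpha$ and $f_\alpha$ for the corresponding distribution function and density. Integrating $\Pb(X_{j:m}\leqslant x<X_{k:m})$ over $x$ gives
\begin{equation}\label{eq:D}
IG_m(j,k)=\frac1m\sum_{i=j}^{k-1}\binom mi D_{i,m-i},\qquad
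D_{a,b}(\alpha)=\frac1\alpha\int_0^\infty F_\alpha^a(x)\{1-F_\alpha(x)\}^b\dd x.
\end{equation}

Let $\Lap\rho(\alpha)=\int_0^\infty e^{-\alpha w}\rho(w)\dd w$. Let $\CM$ be the class of completely monotone functions of $\alpha>0$, that is, of finite Laplace transforms of positive measures on $[0,\infty)$. Let $\CM_0\subset\CM$ consist of the functions $\Lap\rho$ with $\rho\geqslant0$. Members of $\CM$ extend holomorphically to $\Hp=\{\Re\alpha>0\}$. By a mixture we mean a convergent integral with respect to a positive measure. We use three standard facts; see \cite{SSV2012}, Chapters 1, 3, 6 and 7.

\begin{itemize}
\item[(F1)] $\CM$ is closed under products, mixtures and finite pointwise limits. $\CM_0$ is closed under mixtures and under multiplication by members of $\CM$.

\item[(F2)] A function $g\geqslant0$ with $g'\in\CM$ is called a Bernstein function, and it satisfies $e^{-g}\in\CM$. Bernstein functions are closed under mixtures. They include $\alpha\Lap\rho(\alpha)$ for non-increasing $\rho\geqslant0$, and the reciprocal of any non-zero convergent sum $\sum_{l\geqslant0}a_l/(\alpha+l)$ with $a_l\geqslant0$.

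\item[(F3)] If $\Phi$ is holomorphic in $\Hp$, real on $(0,\infty)$, and $\Re\Phi\geqslant0$, then $\alpha^{-2}\Phi\in\CM_0$. Indeed, by Herglotz's theorem, $\Phi$ is a mixture of $\alpha$ and of the functions $\alpha/(\alpha^2+\omega^2)$, $\omega\geqslant0$. After division by $\alpha^2$, these are the transforms of $1$ and of $(1-\cos\omega w)/\omega^2$, read as $w^2/2$ when $\omega=0$.
\end{itemize}

Put $V(y)=y-1-\log y$ and $Z(\alpha)=\Gamma(\alpha)e^\alpha\alpha^{-\alpha}$, so that $X/\mu$ has density $e^{-\alpha V(y)}/\{yZ(\alpha)\}$. Binet's formula reads
\begin{equation}\label{eq:binet}
Z(\alpha)=\sqrt{\frac{2\pi}{\alpha}}\;e^{J(\alpha)},\qquad
J(\alpha)=\int_0^\infty e^{-\alpha t}\chi(t)\frac{{\rm d}t}{t},\qquad
\chi(t)=\frac12-\frac1t+\frac1{e^t-1}.
\end{equation}
Here $\chi(t)/t=\sum_{l\geqslant1}2/(t^2+4\pi^2l^2)$ is positive and decreasing, and $\chi'(t)=t^{-2}-\{2\sinh(t/2)\}^{-2}>0$. Since $J(\alpha)-J(n\alpha)$ is the transform of $\{\chi(t)-\chi(t/n)\}/t$, it follows that
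\begin{equation}\label{eq:Z}
Z\in\CM_0,\qquad \sqrt\alpha\,Z\in\CM,\qquad Z(\alpha)/Z(n\alpha)\in\CM\quad(n\geqslant1).
\end{equation}

We label relative incomes by $s\in\mathbb R$. For $s\leqslant0$ let $y_s=e^s$. For $s>0$ let $y_s=y_s(\alpha)$ be the solution $y>1$ of $\alpha V(y)=s$. Put
\[
P_s(\alpha)=F_\alpha(\alpha y_s(\alpha)).
\]
Finally, let $\beta(\theta)=1-\theta\cot\theta+\log(\theta/\sin\theta)$, let $B=\beta(\Theta)$ with $\Theta$ uniform on $(0,\pi)$, and let $\kappa$ be the density of $B$. For $s>0$, set $R_s(\alpha)=\E[1/(s+\alpha B)]$.

\begin{proposition}\label{p:B}
The function $\sqrt w\,\kappa(w)$ is non-increasing. For $\alpha,s>0$,
\begin{equation}\label{eq:B}
\frac1{\alpha Z(\alpha)}=\E[e^{-\alpha B}],\qquad \frac1{\alpha(y_s-1)}=R_s(\alpha).
\end{equation}
For $\alpha\in\Hp$ we have $|R_s(\alpha)|\leqslant(s|\alpha|)^{-1/2}$. If $\phi=\arg\alpha\in[0,\pi/2)$, then both $1/\{\alpha Z(\alpha)\}$ and $R_s(\alpha)$ have argument in $[-\phi/2,0]$.
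\end{proposition}

\begin{proof}
The classical expansions of $\theta\cot\theta$ and $\log(\sin\theta/\theta)$ give $\beta(\theta)=\sum_{l\geqslant1}b_l\theta^{2l}$ with $b_l>0$. Thus $\sqrt\beta$ is the $\ell^2$-norm of a sequence of non-negative convex functions, and so it is convex. At $w=\beta(\theta)$ we have $\sqrt w\,\kappa(w)=1/\{2\pi(\sqrt\beta)'(\theta)\}$, which proves the first claim.

Consider the contour $y=\theta e^{i\theta}/\sin\theta$, $-\pi<\theta<\pi$. On it, $V(y)=-\beta(\theta)$, and ${\rm d}y/y$ equals $i\,{\rm d}\theta$ plus an odd term. Hankel's formula gives
\[
\frac1{\alpha Z(\alpha)}=\frac1{2\pi i}\int e^{\alpha V(y)}\frac{{\rm d}y}{y}=\E[e^{-\alpha B}].
\]
In the same way, $R_s=(2\pi i)^{-1}\int[y\{s-\alpha V(y)\}]^{-1}\dd y$. To the right of the contour, $V$ is real only on $(1,\infty)$, so $y_s$ is the only pole there. The integrand is $O(|y|^{-2})$ at infinity, and closing the contour to the right gives the second identity in \eqref{eq:B}.

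For $y\geqslant1$ we have $V(y)\leqslant(y-1)^2/2$, so $R_s(\alpha)\leqslant(2s\alpha)^{-1/2}$ for real $\alpha$. The bound in $\Hp$ follows from $|s+\alpha B|\geqslant(s+|\alpha|B)/\sqrt2$.

Now let $\phi>0$. The Laplace transform of a positive decreasing function has negative imaginary part at $\alpha$. Applied to $\kappa$, this shows that the continuous argument of $1/(\alpha Z)$ lies in $(-\pi,0)$. By \eqref{eq:binet} that argument equals $-\phi/2-\Im J(\alpha)$, and $\Im J(\alpha)<0$ for the same reason.

Clearly $\arg R_s\in[-\phi,0]$. By the first claim, $\kappa$ is a mixture of the functions $w^{-1/2}\mathbf 1_{\{w<c\}}$. For each $c$,
\[
\sqrt\alpha\int_0^c\frac{w^{-1/2}\dd w}{s+\alpha w}=\frac2{\sqrt s}\arctan\sqrt{\frac{c\alpha}{s}}
\]
has positive imaginary part. Hence $\arg R_s\geqslant-\phi/2$.
\end{proof}

\begin{proposition}\label{p:P}
\begin{itemize}
\item[(a)] For every $s$, $P_s\in\CM$ and $Z(1-P_s)\in\CM_0$. For $s\ne0$, both $\partial_sy_s$ and $Z\,\partial_sP_s$ belong to $\CM$.
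\item[(b)] The functions $y_s$ and $z_s=P_s^{1/\alpha}$ extend holomorphically to $\Hp$. For each $\alpha\in\Hp$, $|z_s(\alpha)|$ is less than one and is increasing in $s$. If $\phi=\arg\alpha\geqslant0$, then $\arg\partial_sy_s\in[-\phi,0]$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Differentiation and \eqref{eq:B} give
\begin{equation}\label{eq:der}
\partial_sy_s=\begin{cases}e^s,&s<0,\\ \alpha^{-1}+R_s,&s>0,\end{cases}
\qquad
Z\,\partial_sP_s=\begin{cases}e^{-\alpha V(e^s)},&s<0,\\ e^{-s}R_s,&s>0.\end{cases}
\end{equation}
Moreover, $R_s=\Lap\kappa_s$, where $\kappa_s(w)=\int_0^\infty\kappa(wu)e^{-s/u}u^{-1}\dd u$. So all the functions in \eqref{eq:der} belong to $\CM$. Also $Z(1-P_s)=\int_s^\infty Z\,\partial_uP_u\dd u$ belongs to $\CM_0$; for the part $u<0$, substitute $w=V(e^u)$.

It remains to treat $P_s$. Both $\sqrt w\,\kappa(w)$ and $\sqrt w\,\kappa_s(w)$ are non-increasing. Hence so is the convolution
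\[
(\kappa*\kappa_s)(w)=\int_0^1\sqrt{wu}\,\kappa(wu)\,\sqrt{w(1-u)}\,\kappa_s(w(1-u))\,\frac{{\rm d}u}{\sqrt{u(1-u)}}.
\]
By (F2), $\partial_sP_s=e^{-s}\alpha\Lap(\kappa*\kappa_s)$ is a Bernstein function for $s>0$. For $s\geqslant0$, it follows that $1-P_s$ is a Bernstein function bounded by one, and so $P_s\in\CM$.

For $0<y<1$, Lagrange inversion gives $1/(1-y)=\sum_{l\geqslant0}c_le^{-lV(y)}$, with $c_0=1$ and $c_l=l^le^{-l}/l!$. Since ${\rm d}y/y=-{\rm d}V/(1-y)$, we obtain for $s<0$
\begin{equation}\label{eq:r}
ZP_s=e^{-\alpha V(e^s)}r_s,\qquad r_s(\alpha)=\sum_{l\geqslant0}\frac{c_le^{-lV(e^s)}}{\alpha+l}.
\end{equation}
Thus $\partial_s\log P_s=1/r_s$, and $P_s=P_0\exp(-\int_s^0r_u^{-1}\dd u)\in\CM$ by (F2).

(b) The claims about $y_s$ follow from \eqref{eq:der} and Proposition \ref{p:B}. For $z_s$, we may assume $\phi\geqslant0$ by conjugation.

Let $s\geqslant0$. The central limit theorem gives $P_s(\infty)\geqslant P_0(\infty)=1/2$. Since $P_s\in\CM$,
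\[
|P_s(\alpha)-P_s(\infty)|\leqslant P_s(\Re\alpha)-P_s(\infty)<1/2.
\]
Hence $\Re P_s>0$, and the principal power $z_s$ is holomorphic. For $s>0$, Proposition \ref{p:B} shows that $\alpha^{-1}\partial_sP_s=e^{-s}R_s/(\alpha Z)$ has argument in $[-\phi,0]$. Then $\Im\partial_sP_s\geqslant0$, and integration over $(s,\infty)$ gives $\Im P_s\leqslant0$. Therefore $\partial_s\log z_s=\partial_sP_s/(\alpha P_s)$ has argument in $[-\phi,\pi/2)$, and so has positive real part.

For $s<0$ we have $\partial_s\log z_s=1/(\alpha r_s)$, and $\Re(\alpha r_s)\geqslant1$ by \eqref{eq:r}. Thus $z_s$ is holomorphic for all $s$, and $|z_s|$ increases strictly to $1$ as $s\to\infty$.
\end{proof}

\begin{remark}
The variable $\alpha V(y)$, the contour used above and the first identity in \eqref{eq:B} are standard in the asymptotic theory of gamma functions \citep{Temme1979,Temme1996}. For $s=0$ and integer shapes, the assertion about $P_s$ is closely related to the complete monotonicity of Ramanujan's sequence, proved by \cite{Adell2008}.
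\end{remark}

Proposition \ref{p:P}(a) will suffice when $k-j$ is small. For a bound that is free of $j$, we need the quantile function at complex shapes. Its local expansion in powers of $p^{1/\alpha}$, and the use of a differential equation to generate that expansion, are known for real $\alpha$ \citep{Steinbrecher2008}. We need the following global statement.

\begin{proposition}\label{p:q}
There is a function $q_\alpha(z)$, holomorphic for $\alpha\in\Hp$ and $|z|<1$, that is injective in $z$ and satisfies $q_\alpha(z)=F_\alpha^{-1}(z^\alpha)$ for $\alpha>0$ and $0<z<1$.
\end{proposition}

\begin{proof}
For $\Re\alpha>-1$, let $K_\alpha(x)=\sum_{l\geqslant0}x^l/\{(\alpha+1)\cdots(\alpha+l)\}$, which is entire in $x$. For $x$ near $0$, let
\[
h_\alpha(x)=x\exp\left\{-\frac{\log\Gamma(1+\alpha)}{\alpha}+\int_0^x\left(\frac1{K_\alpha(u)}-1\right)\frac{{\rm d}u}{u}\right\}.
\]
This germ is jointly holomorphic, including at $\alpha=0$. For $\alpha\in\Hp$ we have $F_\alpha(x)=x^\alpha e^{-x}K_\alpha(x)/\Gamma(\alpha+1)$. Hence $f_\alpha/F_\alpha=\alpha/(xK_\alpha)$ and $h_\alpha^\alpha=F_\alpha$.

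Let $q_\alpha$ be the inverse germ and $\varrho(\alpha)>0$ its radius of convergence. Then $zq_\alpha'=q_\alpha K_\alpha(q_\alpha)$. Writing $\Psi_\alpha^\tau$ for the flow of $\dot x=xK_\alpha(x)$, we have
\begin{equation}\label{eq:flow}
q_\alpha(z)=\Psi_\alpha^\tau\bigl(q_\alpha(e^{-\tau}z)\bigr),\qquad \tau\geqslant0,\quad |z|<\varrho(\alpha).
\end{equation}
Recall that the flow has an open domain and is holomorphic in the initial point and in $\alpha$.

\emph{Step 1: $q_\alpha$ is injective and $\varrho(\alpha)<\infty$.} Suppose $q_\alpha(z)=q_\alpha(z')$. Uniqueness for the differential equation gives $q_\alpha(e^{-\tau}z)=q_\alpha(e^{-\tau}z')$ for all $\tau\geqslant0$. Since $q_\alpha$ is injective near $0$, we get $z=z'$. If $\varrho(\alpha)$ were infinite, $q_\alpha$ would therefore be linear, which would force $K_\alpha\equiv1$.

\emph{Step 2: $\varrho$ is continuous on $\Re\alpha>-1$.} Let $r<\varrho(\alpha)$ and fix a large $\tau$. By compactness, the right-hand side of \eqref{eq:flow} remains defined on $|z|\leqslant r$ for all nearby parameters. This proves lower semicontinuity, and also joint holomorphy. Next, suppose that $\alpha_i\to\alpha$ and $\varrho(\alpha_i)\geqslant r$. By Step 1 and Koebe's growth theorem, the $q_{\alpha_i}$ form a normal family on $|z|<r$. Any limit extends $q_\alpha$, so $\varrho(\alpha)\geqslant r$.

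\emph{Step 3: if $\alpha\in\Hp$ is not real, then $\log\varrho(\alpha)$ is an integer multiple of $\Re(2\pi i/\alpha)$.} Take a singular point $z_*$ on the circle of convergence, and put $x(\tau)=q_\alpha(e^\tau z_*)$ for $\tau<0$. If this trajectory continued to $\tau=0$, then \eqref{eq:flow} would extend $q_\alpha$ across $z_*$. Hence $|x(\tau)|\to\infty$ as $\tau\uparrow0$.

Since $x(\tau)\ne0$, we may lift the trajectory to the Riemann surface of the logarithm. For a suitable value of $\log z_*$,
\[
F_\alpha(x(\tau))=e^{\alpha(\tau+\log z_*)}.
\]
This holds near $\tau=-\infty$, and hence for all $\tau<0$ by analyticity. Differentiating shows that $f_\alpha(x)\dot x$ is bounded as $\tau\uparrow0$, whereas $\dot x$ is not. So $f_\alpha(x(\tau))\to0$ along some sequence $\tau\uparrow0$.

As $|x|\to\infty$, we have $1-F_\alpha(x)\sim f_\alpha(x)$ uniformly in $|\arg x|\leqslant\pi$ \citep[\S8.11(i)]{NIST2010}. One turn around the origin multiplies both $F_\alpha$ and $f_\alpha$ by $e^{2\pi i\alpha}$. Therefore, uniformly in $l\in\mathbb Z$,
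\[
e^{2\pi il\alpha}-F_\alpha(x)=f_\alpha(x)\{1+o(1)\},\qquad |\arg x-2\pi l|\leqslant\pi.
\]
Thus $e^{\alpha\log z_*}$ lies in the closure of $\{e^{2\pi il\alpha}:l\in\mathbb Z\}$. Since $|e^{2\pi i\alpha}|\ne1$, this set has no finite accumulation point other than $0$. Hence $\log z_*=2\pi il+2\pi il'/\alpha$ for some integers $l,l'$, and taking real parts proves the claim.

\emph{Step 4: $\varrho=1$ on $\Hp$.} By Step 2, the integer in Step 3 is constant on each open quadrant of $\Hp$. Let $\alpha\to0$ along $\arg\alpha=\pm\pi/4$. Then $|\Re(2\pi i/\alpha)|\to\infty$, while $\log\varrho(\alpha)$ tends to the finite limit $\log\varrho(0)$. So the integer is zero. Continuity covers real $\alpha$.

Finally, $q_\alpha(z)$ and $F_\alpha^{-1}(z^\alpha)$ are real analytic on $(0,1)$ and agree near $0$, so they agree throughout.
\end{proof}

\begin{proposition}\label{p:gap}
For $s\in\mathbb R$ and $t>0$, let
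\[
\Delta_{s,t}(\alpha)=y_s(\alpha)-\alpha^{-1}F_\alpha^{-1}\bigl(e^{-t}P_s(\alpha)\bigr).
\]
Then $\alpha^{-5}\Delta_{s,t}\in\CM_0$.
\end{proposition}

\begin{proof}
The identity $\alpha y_u=q_\alpha(z_u)$ holds for real $\alpha$, and hence in $\Hp$ by Propositions \ref{p:P}(b) and \ref{p:q}. For $\alpha\in\Hp$ and $u\geqslant s$, put
\[
H(\alpha,u)=y_u-\frac{q_\alpha(e^{-t/\alpha}z_s)}{\alpha}
=\frac{q_\alpha(z_u)-q_\alpha(e^{-t/\alpha}z_s)}{\alpha}.
\]
Then $H(\cdot,s)$ is a holomorphic extension of $\Delta_{s,t}$. Since $|e^{-t/\alpha}z_s|<|z_s|\leqslant|z_u|$ and $q_\alpha$ is injective, $H$ never vanishes.

Let $A(\alpha,u)$ be the continuous argument of $H$ on $\Hp\times[s,\infty)$ that is zero for real $\alpha$. By \eqref{eq:der}, $\Re H\to\infty$ as $u\to\infty$, locally uniformly in $\alpha$. Joining $\alpha$ to the real axis by a segment, we see that $|A(\alpha,u)|<\pi/2$ for all large $u$.

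Fix $\alpha$ with $\phi=\arg\alpha\geqslant0$. Since $\arg\partial_uy_u\in[-\phi,0]$, the function $\Im H$ is non-increasing in $u$, and $\Im(e^{i\phi}H)$ is non-decreasing. Suppose that $A(\alpha,s)\geqslant\pi$, and consider the last $u$ at which $A=\pi$. There $\Im H=0$, and immediately afterwards $\Im H>0$, which is impossible. Similarly, suppose that $A(\alpha,s)+\phi\leqslant-\pi$. After the last $u$ at which $A+\phi=-\pi$, the function $\Im(e^{i\phi}H)$ would pass from zero to negative values, which is also impossible. Hence
\[
-\pi<A(\alpha,s)+\phi<\pi+\phi.
\]
By conjugation, the continuous argument of $\alpha\Delta_{s,t}$ lies in $(-3\pi/2,3\pi/2)$ throughout $\Hp$. So $\Phi=(\alpha\Delta_{s,t})^{1/3}$ satisfies the hypotheses of (F3), and $\alpha^{-5}\Delta_{s,t}=(\alpha^{-2}\Phi)^3\in\CM_0$.
\end{proof}

\begin{theorem}\label{t:cm}
For all integers $a,b\geqslant1$, we have $Z^bD_{a,b}\in\CM_0$. For any $1\leqslant j<k\leqslant m$,
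\[
Z^{m-j}\,IG_m(j,k)\in\CM_0\qquad\text{and}\qquad Z^{m-k+11}\,IG_m(j,k)\in\CM_0.
\]
\end{theorem}

\begin{proof}
The substitution $x=\alpha y_s$ gives
\begin{equation}\label{eq:ZD}
Z^bD_{a,b}=\int_{-\infty}^\infty P_s^a\,\{Z(1-P_s)\}^b\,\partial_sy_s\dd s,
\end{equation}
which belongs to $\CM_0$ by Proposition \ref{p:P}(a). Together with \eqref{eq:D} and $Z\in\CM$, this proves the first two claims.

The variable $e^{-T}=F_\alpha(X_{j:m})/F_\alpha(X_{k:m})$ is a ratio of uniform order statistics. It is independent of $X_{k:m}$, and its $\text{Beta}(j,k-j)$ law does not involve $\alpha$. Conditioning on $X_{k:m}=\alpha y_s$, we obtain
\[
\frac{Z^{m-k+1}}{\alpha^5}\,IG_m(j,k)=\binom{m-1}{k-1}\int_{-\infty}^\infty
P_s^{k-1}\,\{Z(1-P_s)\}^{m-k}\,\{Z\,\partial_sP_s\}\,\E\bigl[\alpha^{-5}\Delta_{s,T}\bigr]\dd s.
\]
This belongs to $\CM_0$ by Propositions \ref{p:P}(a) and \ref{p:gap}. Multiplying by $(\sqrt\alpha\,Z)^{10}\in\CM$ completes the proof.
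\end{proof}

\section{Least sample size for unbiased estimation}\label{sec:3}

Let $X_1,\ldots,X_n$ be a sample from $\text{Gamma}(\alpha,\lambda)$. Unbiasedness is always required for all $\alpha,\lambda>0$. For $n\geqslant2$, put
\[
S=\sum_{i=1}^nX_i,\qquad W_n=-\sum_{i=1}^n\log\frac{nX_i}{S},\qquad
M_n(\alpha)=\frac{Z^n(\alpha)}{Z(n\alpha)}=\frac{n^{n\alpha}\Gamma^n(\alpha)}{\Gamma(n\alpha)}.
\]
By \eqref{eq:Z},
\begin{equation}\label{eq:M}
M_n/Z^b\in\CM,\qquad b=0,1,\ldots,n-1.
\end{equation}
Also, $M_n$ is $\alpha^{-(n-1)/2}$ times a member of $\CM$ with a positive limit at infinity. Hence $M_n=\Lap\nu_n$ for some $\nu_n>0$. For example, $\nu_2(w)=2(1-e^{-w})^{-1/2}$. The following criterion is the usual transform argument.

\begin{proposition}\label{p:crit}
Let $n\geqslant2$, and let $g$ be a function of $\alpha$. If $M_ng=\Lap\rho$, with absolute convergence for all $\alpha>0$, then $\rho(W_n)/\nu_n(W_n)$ is unbiased for $g$, and no unbiased estimator has smaller variance. A non-negative unbiased estimator of $g$ exists if and only if $M_ng\in\CM_0$.
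\end{proposition}

\begin{proof}
The pair $(S,W_n)$ is complete and sufficient. The vector $(X_1/S,\ldots,X_n/S)$ is independent of $S$, and its Dirichlet density at $u$ is $e^{-\alpha W_n}/\{M_n(\alpha)u_1\cdots u_n\}$. Hence $W_n$ has density $e^{-\alpha w}\nu_n(w)/M_n(\alpha)$. With the Lehmann--Scheff\'e theorem, this proves the first assertion and the sufficiency of the condition.

Conversely, conditioning a non-negative unbiased estimator gives one of the form $\psi(S,W_n)$. For every $c>0$, the estimator $\psi(cS,W_n)$ is also unbiased, so it equals $\psi(S,W_n)$ almost surely by completeness. By Fubini's theorem, $\psi$ is almost everywhere a function of $W_n$ alone. Then $M_ng=\Lap(\psi\nu_n)\in\CM_0$.
\end{proof}

\begin{theorem}\label{t:two}
Let $1\leqslant j<k\leqslant m$. For every $n\geqslant2$, we have $M_n\,IG_m(j,k)=\Lap\rho_n$ for some function $\rho_n$, and
\begin{equation}\label{eq:est}
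\widetilde{IG}_m(j,k)=\rho_n(W_n)/\nu_n(W_n)
\end{equation}
is the minimum variance unbiased estimator of $IG_m(j,k)$. Its variance is finite. For $n=1$ there is no unbiased estimator.
\end{theorem}

\begin{proof}
Expanding $(1-F_\alpha)^{m-i-1}$ in \eqref{eq:D} writes the index as a linear combination of the $D_{a,1}$, $a\geqslant1$. By Theorem \ref{t:cm} and \eqref{eq:M}, $M_n\,IG_m(j,k)$ is then a difference of two members of $\CM_0$, and Proposition \ref{p:crit} applies.

The minimum variance cannot increase with $n$, so it suffices to bound it for $n=2$. Since $\nu_2\geqslant2$, it is enough that $e^{-\sigma w}\rho_2(w)$ be square integrable for every $\sigma>0$. The function $M_2/Z$ is bounded on the line $\Re\alpha=\sigma$. By Plancherel's theorem, we need only show that $ZD_{a,1}$ is square integrable on that line.

We use \eqref{eq:ZD} and $|P_s|\leqslant1$. By \eqref{eq:der} and the bound on $|R_s|$, the part $s>0$ is at most
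\[
|\alpha|^{-1/2}\int_0^\infty\left(\int_s^\infty\frac{e^{-u}}{\sqrt u}\dd u\right)\left\{|\alpha|^{-1}+(s|\alpha|)^{-1/2}\right\}{\rm d}s=O(|\alpha|^{-1}).
\]
By \eqref{eq:r}, the part $s<0$ is at most
\[
2\sum_{l\geqslant0}\frac{c_l}{|\alpha+l|}\int_0^1e^{-lV(y)}\dd y=O\left(\frac{\log(2+|\alpha|)}{|\alpha|}\right),
\]
because $c_l=O(l^{-1/2})$ and $V(y)\geqslant(1-y)^2/2$ on $(0,1)$. Both bounds are square integrable.

Finally, let $n=1$. For fixed $\alpha$, the observation is complete for $\lambda$. An unbiased estimator would therefore equal the value of the index almost everywhere, for every $\alpha$. This is impossible, because $0<IG_m(j,k)\leqslant\E|X_1-\mu|/\mu\leqslant\alpha^{-1/2}$, so the index is not constant.
\end{proof}

Let $N_m(j,k)$ be the least $n$ for which $IG_m(j,k)$ has a non-negative unbiased estimator. By conditioning on $(S,W_n)$, the estimator \eqref{eq:est} is almost surely non-negative exactly when $n\geqslant N_m(j,k)$. We can now prove the main result.

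\begin{theorem}\label{t:main}
For any $1\leqslant j<k\leqslant m$,
\[
\max\{2,\ m-k+1\}\leqslant N_m(j,k)\leqslant\min\{m-j+1,\ m-k+12\}.
\]
\end{theorem}

\begin{proof}
If $n-1\geqslant\min\{m-j,\,m-k+11\}$, then $M_n\,IG_m(j,k)\in\CM_0$ by Theorem \ref{t:cm} and \eqref{eq:M}. Proposition \ref{p:crit} gives the upper bound.

For the lower bound, let $d=m-k$ and $E_1(x)=\int_x^\infty e^{-u}u^{-1}\dd u$. For $\alpha\leqslant1$ we have $1-F_\alpha(x)\leqslant\{E_1(x)+e^{-x}\}/\Gamma(\alpha)$. The event $X_{k:m}>x$ requires $d+1$ of the $m$ variables to exceed $x$. Hence, as $\alpha\downarrow0$,
\[
IG_m(j,k)\leqslant\frac1{m\alpha}\binom m{d+1}\int_0^\infty\{1-F_\alpha(x)\}^{d+1}\dd x=O(\alpha^d).
\]
Since $M_n(\alpha)\sim n\alpha^{1-n}$, the positive function $M_n\,IG_m(j,k)$ tends to zero as $\alpha\downarrow0$ whenever $n\leqslant d$. It cannot then belong to $\CM$, whose members are non-increasing. Theorem \ref{t:two} excludes $n=1$.
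\end{proof}

\begin{corollary}
For every $m\geqslant2$, the $m$th Gini index satisfies $N_m(1,m)\leqslant12$. For adjacent ranks, $N_m(k-1,k)$ is either $m-k+1$ or $m-k+2$, and $N_m(m-1,m)=2$.
\end{corollary}

\begin{remark}
\cite{VS2025b} analyze $n=17$ countries, so their estimator is limited to $m\leqslant17$. Under the gamma model, a sample of that size admits a non-negative unbiased estimator of every index with $m-k\leqslant5$, with no restriction on $m$ or $j$. It admits none when $m-k\geqslant17$.
\end{remark}

The next two propositions show that, for each value of $m-k\geqslant1$, the lower bound is attained by some indices and exceeded by others.

\begin{proposition}\label{p:low}
For every $m\geqslant3$, we have $N_m(1,2)=m-1$.
\end{proposition}

\begin{proof}
Let $n=m-1$ and $\lambda=1$. Take $X_0\sim\text{Gamma}(\alpha,1)$ and $S'\sim\text{Gamma}(n\alpha+1,1)$, independent of each other and of the sample. Since $X_{1:n}/S$ is independent of $S$, and $S'$ has the size-biased law of $S$,
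\[
IG_m(1,2)=\frac{\E[(X_{1:n}-X_0)^+]}{\alpha}=n\int_0^{1/n}\Pb(X_{1:n}>cS)\,\Pb(X_0<cS')\dd c.
\]
An indicator estimates the first probability without bias, so $M_n\Pb(X_{1:n}>cS)\in\CM_0$. It remains to show that the second probability belongs to $\CM$. By Laplace inversion along a vertical line with $0<\Re\zeta<1/c$,
\[
\Pb(X_0<cS')=\frac1{2\pi i}\int p(\zeta)^{-\alpha}\dd\log\frac{\zeta}{1-c\zeta},\qquad p(\zeta)=(1+\zeta)(1-c\zeta)^n.
\]

For $0<\vartheta<\pi/(n+1)$, let $\zeta(\vartheta)$ be the upper vertex of the triangle with base $[-1,1/c]$, angle $n\vartheta$ at $-1$ and angle $\vartheta$ at $1/c$. Then $\arg p(\zeta(\vartheta))=0$. By the law of sines, the two other sides are proportional to $\sin\vartheta/\sin((n+1)\vartheta)$ and $\sin(n\vartheta)/\sin((n+1)\vartheta)$, and both increase with $\vartheta$. The curve starts at $(1/c-n)/(n+1)>0$, where $p$ attains its maximum on the base. Hence $p\geqslant p(0)=1$ along it.

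The integrand is $O(|\zeta|^{-2})$, so we may move the line onto this curve and its mirror image. This gives
\[
\Pb(X_0<cS')=\frac1\pi\int_0^{\pi/(n+1)}p(\zeta(\vartheta))^{-\alpha}\dd\{\arg\zeta(\vartheta)+\vartheta\}.
\]
From the triangle,
\begin{equation}\label{eq:cot}
(1+c)\cot\arg\zeta(\vartheta)=\cot(n\vartheta)-c\cot\vartheta.
\end{equation}
The right-hand side is decreasing, because $\sin(n\vartheta)\leqslant n\sin\vartheta$ and $c<1/n$. So $\arg\zeta$ increases, and the probability belongs to $\CM$.
\end{proof}

\begin{proposition}\label{p:notlow}
Fix $d\geqslant1$. For all sufficiently large $m$, we have $N_m(m-d-2,\,m-d)\geqslant d+2$.
\end{proposition}

\begin{proof}
Put $\alpha=\xi/m$ with $\xi>0$ fixed, and let $m\to\infty$. Then $m\{1-F_\alpha(x)\}\to\xi E_1(x)$, and $f_{\alpha+1}(x)\to e^{-x}$ in $L^1$. Let $x(w)$ be the inverse of $E_1$. The Poisson limit of the binomial law gives
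\[
\frac{\E[X_{m-i:m}]}{m\alpha}=\int_0^\infty\binom{m-1}{i}F_\alpha^{m-1-i}(1-F_\alpha)^if_{\alpha+1}\dd x
\longrightarrow\xi^i\,\Lap\left[\frac{w^ix(w)}{i!}\right](\xi).
\]
Therefore $m^{-d}M_{d+1}\,IG_m(m-d-2,m-d)$, evaluated at $\xi/m$, tends to
\[
(d+1)\,\Lap\left[\frac{w^dx(w)}{d!}-\frac{\{w^{d+2}x(w)\}''}{(d+2)!}\right](\xi).
\]
The integrations by parts leave no boundary terms, since $x(w)=O(\log(1/w))$ and $x'(w)=O(1/w)$ as $w\downarrow0$.

As $w\to\infty$, we have $x\to0$, $x'=-xe^x\sim-x$ and $x''\sim x$. The function in brackets is thus eventually negative, and the limit is not in $\CM$. By (F1) and Proposition \ref{p:crit}, $d+1$ observations suffice for at most finitely many $m$.
\end{proof}

\section{Illustrative example}\label{sec:4}

We compute \eqref{eq:est} for $m=3$ and $n=2$. Let $G=\Gamma(\alpha+\frac12)/\{\sqrt\pi\,\Gamma(\alpha+1)\}$ be the classical Gini index, and let $Q=\Pb(X_0<S/2)$, with $X_0$ as in the proof of Proposition \ref{p:low}. Since $(xf_\alpha)'=(\alpha-x)f_\alpha$, integration by parts gives
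\[
\E[X_{2:2}]-\alpha=2\int_0^\infty xf_\alpha^2\dd x=\alpha G,\qquad
\E[X_{3:3}]-\alpha=6\int_0^\infty xf_\alpha^2F_\alpha\dd x=3\alpha GQ.
\]
By \eqref{eq:D}, it follows that $IG_3(2,3)=G(3Q-1)$ and $IG_3(1,2)=G(2-3Q)$.

We invert $Q=(2\pi i)^{-1}\int p(\zeta)^{-\alpha}\zeta^{-1}\dd\zeta$ along the same curve, with $n=2$ and $c=1/2$. The curve now passes through the pole at $0$, which contributes $1/2$. With $u=\tan\vartheta/\sqrt3$, the law of sines and \eqref{eq:cot} give
\[
Q=\frac12+\frac1\pi\int_0^1\left\{\frac{(1+3u^2)^2}{(1-u^2)^3}\right\}^{-\alpha}{\rm d}\arctan\frac u{\sqrt3}.
\]
The expression in braces equals $e^{W_2}=(X_1+X_2)^2/(4X_1X_2)$ when $u$ equals
\[
U=\frac{|X_1^{1/3}-X_2^{1/3}|}{X_1^{1/3}+X_2^{1/3}}.
\]
Since $M_2G=2/\alpha$ and $2/\nu_2(W_2)=|X_1-X_2|/(X_1+X_2)$, we conclude that
\begin{align*}
\widetilde{IG}_3(1,2)&=\frac{|X_1-X_2|}{X_1+X_2}\left\{\frac12-\frac3\pi\arctan\frac U{\sqrt3}\right\},\\
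\widetilde{IG}_3(2,3)&=\frac{|X_1-X_2|}{X_1+X_2}\left\{\frac12+\frac3\pi\arctan\frac U{\sqrt3}\right\}.
\end{align*}
Both are non-negative, because $U<1$. They add up to the sample Gini coefficient, in agreement with $IG_3(1,3)=G$.

\section{Concluding remarks}\label{sec:5}

We showed that, for gamma populations, the subsample size $m$ is not what limits unbiased estimation of the extended Gini index. Two observations suffice if negative estimates are allowed. Otherwise the requirement is the number $m-k$ of discarded top incomes, plus between one and twelve. For $n\geqslant m$, the estimator \eqref{eq:est} is the conditional expectation of the estimator of \cite{VS2025b} given $(S,W_n)$, so its variance is no larger. Unlike their estimator, it relies on the gamma model even for consistency.

We have not determined $N_m(j,k)$ exactly for every triple. By Theorem \ref{t:main} and Proposition \ref{p:notlow}, the least constant $C$ such that $N_m(j,k)\leqslant m-k+C$ always holds satisfies $2\leqslant C\leqslant12$, even if only indices with $k<m$ are considered. The ten extra observations all come from the factor $\alpha^{-5}$ in Proposition \ref{p:gap}. Whether $C=2$ remains open.

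\begin{thebibliography}{99}

\bibitem[Adell and Jodr\'a(2008)]{Adell2008}
Adell JA, Jodr\'a P (2008) On the complete monotonicity of a Ramanujan sequence connected with $e^n$. Ramanujan J 16:1--5.

\bibitem[Baydil et al.(2025)]{Baydil2025}
Baydil B, de la Pe\~na VH, Zou H, Yao H (2025) Unbiased estimation of the Gini coefficient. Statist Probab Lett 222:110376.

\bibitem[Deltas(2003)]{Deltas2003}
Deltas G (2003) The small-sample bias of the Gini coefficient: Results and implications for empirical research. Rev Econ Stat 85:226--234.

\bibitem[Gavilan-Ruiz et al.(2024)]{Gavilan2024}
Gavilan-Ruiz JM, Ruiz-G\'andara \'A, Ortega-Irizo FJ, Gonzalez-Abril L (2024) Some notes on the Gini index and new inequality measures: The $n$th Gini index. Stats 7:1354--1365.

\bibitem[Glaser(1976)]{Glaser1976}
Glaser RE (1976) The ratio of the geometric mean to the arithmetic mean for a random sample from a gamma distribution. J Amer Statist Assoc 71:480--487.

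\bibitem[Moothathu(1989)]{Moothathu1989}
Moothathu TSK (1989) On unbiased estimation of Gini index and Yntema--Pietra index of lognormal distribution and their variances. Comm Statist Theory Methods 18:661--672.

\bibitem[Olver et al.(2010)]{NIST2010}
Olver FWJ, Lozier DW, Boisvert RF, Clark CW, eds (2010) NIST Handbook of Mathematical Functions. Cambridge University Press.

\bibitem[Schilling et al.(2012)]{SSV2012}
Schilling RL, Song R, Vondra\v{c}ek Z (2012) Bernstein Functions: Theory and Applications, 2nd edn. De Gruyter.

\bibitem[Steinbrecher and Shaw(2008)]{Steinbrecher2008}
Steinbrecher G, Shaw WT (2008) Quantile mechanics. European J Appl Math 19:87--112.

\bibitem[Tate(1959)]{Tate1959}
Tate RF (1959) Unbiased estimation: Functions of location and scale parameters. Ann Math Statist 30:341--366.

\bibitem[Temme(1979)]{Temme1979}
Temme NM (1979) The asymptotic expansion of the incomplete gamma functions. SIAM J Math Anal 10:757--766.

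\bibitem[Temme(1996)]{Temme1996}
Temme NM (1996) Special Functions: An Introduction to the Classical Functions of Mathematical Physics. Wiley.

\bibitem[Vila and Quintino(2026)]{VQ2026}
Vila R, Quintino F (2026) Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025a)]{VS2025a}
Vila R, Saulo H (2025a) The $m$th Gini index estimator: Unbiasedness for gamma populations. arXiv:2504.19381.

\bibitem[Vila and Saulo(2025b)]{VS2025b}
Vila R, Saulo H (2025b) An unbiased estimator of a novel extended Gini index for gamma distributed populations. arXiv:2505.01659.

\bibitem[Vila and Saulo(2026)]{VS2026}
Vila R, Saulo H (2026) Bias analysis of a linear order-statistic inequality index estimator: Unbiasedness under gamma populations. arXiv:2602.14861.

\bibitem[Vila et al.(2026)]{VSQ2026}
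Vila R, Saulo H, Quintino F (2026) Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\end{thebibliography}
\end{document}
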